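# Numerical approximation of large decay rates for the damped string

Claude

*Autonomous unpublished manuscript*

**Abstract.** We project the wave equation on an interval, with Dirichlet conditions and a nonnegative damping, on its first $N$ undamped modes, and remove the $r$ highest frequencies. We prove that for $N>2r$ the remaining spectral abscissa is at least $-C(r+1)^{1/3}$, with $C$ an absolute constant, although the continuous system can decay arbitrarily fast. The exponent is optimal: for each $K\ge\pi$ we construct a damping whose best decay rate $-K$ is recovered, as $N\to\infty$, with $r$ of order $K^3$. For dampings of bounded variation we also identify the limit of the unfiltered abscissa.

**Contents.** 1. Introduction. 2. Setting and matrix formulation. 3. Numerical approximation of large decay rates. 4. Limit of the highest frequencies. 5. Some applications. 6. Conclusions.

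## 1. Introduction

Given a bounded function $a\ge0$, consider the damped string
$$
\partial_t^2u-\partial_x^2u+2a(x)\partial_tu=0\quad(0<x<1),\qquad u(0,t)=u(1,t)=0. \tag{1.1}
$$
Its best decay rate $\omega(a)$ is the infimum of the numbers $\omega$ for which the solution operator is $O(e^{\omega t})$ in the energy norm.

S. Cox and E. Zuazua [5] identified $\omega(a)$ with the spectral abscissa when $a$ has bounded variation. Because of overdamping, a constant damping cannot do better than $-\pi$. Nevertheless, C. Castro and S. Cox [4] proved that $\omega(1/(x+c))\to-\infty$ as $c\to0^+$. The limiting damping $1/x$ stops the string in finite time (see also [7]).

Computing $\omega(a)$ is delicate, since discretization distorts the high frequencies. For finite differences and finite elements this is due to numerical dispersion, and the usual remedies are filtering and viscosity (see [3, 6, 13]). A Galerkin basis that does not diagonalize the undamped operator can also destroy uniform stability [12].

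K. Ammari and C. Castro [1] avoid dispersion by projecting on the first $N$ undamped modes. Under hypotheses that include a smallness condition on the damping, they show that the discrete eigenvalues are accurate except for the $r$ highest frequencies, where $r$ does not depend on $N$. They approximate $\omega(a)$ by the abscissa $\mu_r$ of the other eigenvalues. In their test with a large damping, $r\approx4$ is enough.

How fast a decay can this method detect? As a first guess, take $r=0$. The product of the $2N$ discrete eigenvalues is $\prod_{k\le N}(k\pi)^2$ for every $a$. Hence
$$
\mu_0\ge-\pi(N!)^{1/N}\sim-\pi N/e
$$
(compare [8]). This bound disappears as $N\to\infty$, so one might expect the large rates of [4] to show up once $N$ is large enough.

We show that they never do. For every $a\ge0$ and $N>2r$ one has $\mu_r\ge-C(r+1)^{1/3}$, with an absolute constant $C$. Thus a large rate $K$ cannot be detected without removing at least a constant times $K^3$ frequencies. For suitable dampings, a number of this order suffices. The obstruction comes from the truncation itself: the discrete system has a highest frequency, and near it the numerical range lies in a quadrant. We know of no earlier bound on these abscissae that is uniform in both $a$ and $N$, and of no earlier lower bound for $r$.

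The paper is organized as follows. Section 2 fixes the notation. Section 3 states the main result, Theorem 3.1, and proves the bound. Section 4 identifies the limit of the removed eigenvalues. In Section 5 we treat the dampings of [4] and prove that the exponent $1/3$ is optimal.

## 2. Setting and matrix formulation

Let $\mathcal H=H_0^1(0,1)\times L^2(0,1)$, with the energy norm. The generator of (1.1) is $\mathcal A=\mathcal A_0-\mathcal B$, where
$$
\mathcal A_0(u,v)=(v,u''),\qquad \mathcal B(u,v)=(0,2av).
$$
It has compact resolvent. We write $\mu(\cdot)$ for the spectral abscissa, and set
$$
a_l=\int_0^1a(x)\cos(l\pi x)\,dx,\qquad l\in\mathbb Z.
$$
We call $a$ *admissible* if it is nonnegative, has bounded variation, and is bounded below by a positive constant on some subinterval.

**Theorem 2.1** (Cox–Zuazua [5]). *If $a$ is admissible, then $\omega(a)=\mu(\mathcal A)$, and the eigenvalues of $\mathcal A$ satisfy $\nu_k=-a_0+ik\pi+o(1)$ as $|k|\to\infty$.*

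Put $v_k=\sqrt2\sin(k\pi x)$ for $k\in\mathbb Z$. The vectors
$$
V_k=2^{-1/2}\big(v_k/(ik\pi),\,v_k\big),\qquad k\ne0,
$$
form an orthonormal basis of $\mathcal H$, and $\mathcal A_0V_k=ik\pi V_k$. Let $P^N$ be the orthogonal projection on $\mathcal H^N=\operatorname{span}\{V_k:0<|k|\le N\}$, and let $\mathcal A_N=P^N\mathcal A|_{\mathcal H^N}$. In this basis
$$
i\pi N-\mathcal A_N=T+iD,\qquad D=\operatorname{diag}\big(\pi(N-k)\big),\qquad T_{jk}=\int_0^1av_jv_k=a_{j-k}-a_{j+k}. \tag{2.1}
$$
Both $T$ and $D$ are nonnegative Hermitian matrices. The eigenvalues $D_0<\dots<D_{2N-1}$ of $D$ satisfy $\pi l\le D_l\le\pi(l+1)$.

The spectrum of $\mathcal A_N$ is symmetric about the real axis. We list it as $\eta_0,\dots,\eta_{2N-1}$, with multiplicity and by nonincreasing imaginary part. The eigenvalues of $T+iD$ are then $t_j+id_j$, where
$$
t_j=-\operatorname{Re}\eta_j\ge0,\qquad d_j=\pi N-\operatorname{Im}\eta_j\ge0.
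$$
For $0\le r<N$, the filtered abscissa is
$$
\mu_r(\mathcal A_N)=\max\{\operatorname{Re}\eta_j:\ |\operatorname{Im}\eta_j|\le\operatorname{Im}\eta_r\}.
$$
This is the quantity used in [1], with the convention that ties at the cut are retained. At most $2r$ eigenvalues are removed, and none of them is real. Note that $\mu_0=\mu$.

Throughout, $C$ denotes positive absolute constants.

## 3. Numerical approximation of large decay rates

**Theorem 3.1.** *There is an absolute constant $C_*$ with the following properties.*

*(i) For every nonnegative $a\in L^\infty(0,1)$, every $r\ge0$ and every $N>2r$,*
$$
\mu_r(\mathcal A_N)\ge-C_*(r+1)^{1/3}.
$$
*In particular, $\mu(\mathcal A_N)\ge-C_*$ for all $N$ and all such $a$.*

*(ii) For every $K\ge\pi$ there is an admissible damping $a$ such that*
$$
\lim_{N\to\infty}\mu_r(\mathcal A_N)=\omega(a)=-K\qquad\text{for every }r\ge C_*K^3.
$$

**Remark 3.2.** The proof of (i) applies to any rule that removes at most $2r$ eigenvalues, none of them real. It uses only the matrix (2.1), so it also covers point dampers and $a=1/x$.

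**Remark 3.3.** The exponent has a simple interpretation. A rate $K$ requires a damping of mass at least $K$. To avoid overdamping, this mass has to sit within a distance of order $K^{-2}$ of the endpoints, where its height is then at least of order $K^3$. The truncation disturbs a band of frequencies of that width.

The following consequence is immediate.

**Corollary 3.4.** *For $K\ge\pi$, let $r(K)$ be the least $r$ such that $\mu_r(\mathcal A_N)\to\omega(a)$ for some admissible $a$ with $\omega(a)=-K$. Then*
$$
C_*^{-3}K^3-1\le r(K)\le C_*K^3+1.
$$

We now prove part (i); part (ii) is proved in Section 5. The principle that a numerical range in a narrow sector forces eigenvalues to exist underlies the Keldysh–Lidskii completeness theorems (see [10]). Step 2 is a quantitative form of it.

*Proof of Theorem 3.1(i).* Set $K=-\mu_r(\mathcal A_N)$. We may assume $K>0$.

**Step 1. Basic estimates.** If $h$ is convex and nonincreasing on $[0,\infty)$, then for any set $J$ of indices,
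$$
\sum_{j\in J}h(d_j)\le\sum_{l<|J|}h(D_l). \tag{3.1}
$$
Indeed, in an orthonormal basis $(\varphi_j)$ that triangularizes $T+iD$ we have $d_j=\langle D\varphi_j,\varphi_j\rangle$. Jensen's inequality gives $h(d_j)\le\langle h(D)\varphi_j,\varphi_j\rangle$, and Ky Fan's maximum principle gives (3.1).

Next we use the classical overdamping argument. On $\operatorname{span}\{v_1,\dots,v_N\}$ consider
$$
Q_s(u)=\|u'\|^2+s^2\|u\|^2-2s\int_0^1a|u|^2.
$$
This form is degenerate exactly when $-s$ is an eigenvalue of $\mathcal A_N$. It is positive definite for $s=0$, and real eigenvalues are retained. Hence
$$
Q_s\text{ is positive definite for }0\le s<K. \tag{3.2}
$$

It follows that
$$
K\le\pi N. \tag{3.3}
$$
To see this, take a retained eigenvalue $\eta$, with eigenvector $(u,\eta u)$ and $\|u\|=1$. It is a root of $z^2+2z\int a|u|^2+\|u'\|^2$, and the product of the two roots is at most $\pi^2N^2$. If $K>\pi N$, the other root has modulus less than $\pi N<|\eta|$. It is then real and negative, contrary to (3.2).

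**Step 2. A trace inequality.** For $y>0$ put
$$
W=(D+y)^{-1},\qquad G=(D+y-iT)^{-1},\qquad h(d)=\frac1{(d+y)^2}-\frac1{(d+2y)^2}.
$$
The function $h(d)=\int_y^{2y}2(d+s)^{-3}ds$ is positive, convex and decreasing. We claim that
$$
\sum_{l\ge2r}h(D_l)\le\Big(1+\frac yK\Big)\,\big|\operatorname{tr}G^2-\operatorname{tr}W^2\big|. \tag{3.4}
$$

The eigenvalues of $G$ are $(\xi_j-it_j)^{-1}$, with $\xi_j=d_j+y$. Set
$$
\Psi_j=\operatorname{Re}\frac{1+iy/K}{(\xi_j-it_j)^2}=\frac{\xi_j^2-t_j^2-2y\xi_jt_j/K}{(\xi_j^2+t_j^2)^2}.
$$
We always have $\Psi_j\le\xi_j^{-2}$. If $t_j\ge K$, we have the better bound
$$
\Psi_j\le\frac{(\xi_j-2y)_+}{\xi_j^3}\le\frac1{(\xi_j+y)^2},
$$
because $(\xi-2y)(\xi+y)^2=\xi^3-3y^2\xi-2y^3$. The set $J=\{j:t_j<K\}$ has at most $2r$ elements. Applying (3.1) twice,
$$
\sum_j\Psi_j\le\sum_j\frac1{(d_j+2y)^2}+\sum_{j\in J}h(d_j)\le\operatorname{tr}W^2-\sum_{l\ge2r}h(D_l).
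$$
Since $\sum_j\Psi_j=\operatorname{Re}[(1+iy/K)\operatorname{tr}G^2]$ and $\operatorname{tr}W^2$ is real, (3.4) follows.

**Step 3. Estimate of the trace.** Let $y=\pi q$ with $q\ge1$, and let $M$ be an integer with $1\le M\le N/2$. We prove that
$$
\big|\operatorname{tr}G^2-\operatorname{tr}W^2\big|\le\frac{C\mathcal E}{q^2},\qquad \mathcal E:=1+\frac qM+\int_0^1a(x)\min(1,M\sin\pi x)^2\,dx. \tag{3.5}
$$

Write $S=W^{1/2}TW^{1/2}\ge0$, so that
$$
G=W^{1/2}(1-iS)^{-1}W^{1/2}. \tag{3.6}
$$
Take an orthonormal eigenbasis of $S$, with eigenvalues $s_j$, and put $z_j=(1-is_j)^{-1}$. In this basis
$$
\operatorname{tr}G^2-\operatorname{tr}W^2=\sum_{j,k}|W_{jk}|^2(z_jz_k-1).
$$
Since $|z_j|\le1$ and $|z_j-1|\le\sqrt2\,s_j/(1+s_j)$, we obtain
$$
\big|\operatorname{tr}G^2-\operatorname{tr}W^2\big|\le2\sqrt2\operatorname{tr}\big(W^2S(1+S)^{-1}\big)=2\sqrt2\sum_kw_k^2\langle S(1+S)^{-1}V_k,V_k\rangle, \tag{3.7}
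$$
where $w_k=(\pi(N-k)+y)^{-1}$.

We now use the variational formula for a parallel sum [2],
$$
\langle S(1+S)^{-1}V,V\rangle=\min_g\big(\|V-g\|^2+\langle Sg,g\rangle\big),
$$
which is checked by diagonalizing $S$. The choice $g=w_k^{1/2}W^{-1/2}F$ gives, for any $F\in\mathcal H^N$,
$$
\langle S(1+S)^{-1}V_k,V_k\rangle\le w_k\big[\langle(D+y)(V_k-F),V_k-F\rangle+\langle TF,F\rangle\big]. \tag{3.8}
$$
With $\sigma=\operatorname{sign}k$ and the convention $V_0=0$, take
$$
F=V_k-\frac1M\sum_{l=1}^MV_{k-2\sigma l}.
$$
This vector lies in $\mathcal H^N$ because $2M\le N$. The first term in the bracket of (3.8) is at most $(Mw_k)^{-1}+2\pi$. For the second, observe that
$$
|v_k-v_{k-2\sigma l}|\le2\sqrt2\,|\sin l\pi x|\le2\sqrt2\min(1,M\sin\pi x).
$$
As $v_0=0$, this yields $\langle TF,F\rangle\le8\int a\min(1,M\sin\pi x)^2$. Finally, $\sum w_k^2\le C/q$ and $\sum w_k^3\le C/q^2$. Substituting in (3.7) proves (3.5).

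**Step 4. The rate is controlled by $\mathcal E$.** Let $q$ be an integer with $2r<q\le N$. For $q\le l\le2q-1$ we have $D_l\le2y$, so $h(D_l)\ge7/(144y^2)$. Therefore (3.4) and (3.5) give
$$
q\le C_1(1+q/K)\,\mathcal E
$$
with an absolute constant $C_1$. In particular,
$$
2C_1\mathcal E\le q\quad\Longrightarrow\quad K\le2C_1\mathcal E. \tag{3.9}
$$

**Step 5. Conclusion.** We estimate $\mathcal E$ by testing (3.2) with a Fejér mean of the square wave,
$$
U(t)=2\sum_{\substack{0<l<2M\\ l\text{ odd}}}\Big(1-\frac l{2M}\Big)\frac{\sin lt}l,\qquad U'(t)=\frac{\sin^2Mt}{M\sin^2t}\cos t.
$$
This function increases on $[0,\pi/2]$, and $U(\pi-t)=U(t)$. Moreover $U'\ge4\pi^{-2}M\cos t$ on $[0,\pi/(2M)]$. Thus $u(x)=U(\pi x)$ satisfies
$$
u\ge4\pi^{-2}\min(1,M\sin\pi x).
$$
By Parseval's identity, $\|u\|^2\le C$ and $\|u'\|^2\le CM$. Hence (3.2) gives
$$
\mathcal E\le C\Big(1+\frac qM+s+\frac Ms\Big),\qquad0<s<K.
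$$

Take $M=\lceil q^{2/3}\rceil$. Either $K\le q^{1/3}$, or we may choose $s=q^{1/3}$ and obtain $\mathcal E\le C_2q^{1/3}$ with an absolute $C_2$. Fix an absolute integer $q_0$ such that $M\le q/2$ and $2C_1C_2q^{1/3}\le q$ for all $q\ge q_0$. By (3.9), in both cases $K\le Cq^{1/3}$ whenever $\max(q_0,2r+1)\le q\le N$.

If $N\ge q_0$, we choose $q=\max(q_0,2r+1)$. If $N<q_0$, we use (3.3). ∎

## 4. Limit of the highest frequencies

In this section $a$ is fixed and $N\to\infty$. Extend $a$ as an even function on $\mathbb T=\mathbb R/2\mathbb Z$, so that its Fourier coefficients are the $a_l$. Let $\Pi_+$ be the orthogonal projection of $L^2(\mathbb T)$ on the Hardy space $L^2_+$ spanned by $e^{il\pi x}$, $l\ge0$, and let $\Pi_-=I-\Pi_+$. Define
$$
L_af=f'+\Pi_+(af),\qquad f\in H^1(\mathbb T)\cap L^2_+.
$$
This operator has compact resolvent, and its matrix is $(i\pi l\,\delta_{lj}+a_{l-j})_{l,j\ge0}$.

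**Theorem 4.1.** *Let $a$ be admissible.*

*(i) Suppose that $\eta^N\in\sigma(\mathcal A_N)$ and $\operatorname{Im}\eta^N\ge0$ along a sequence $N\to\infty$. Then, along a subsequence, one of the following holds:*

- *(a) $\eta^N$ converges to an eigenvalue of $\mathcal A$;*
- *(b) $\operatorname{Re}\eta^N\to-a_0$;*
- *(c) $i\pi N-\eta^N$ converges to an eigenvalue of $L_a$.*

*(ii) If $\nu\in\sigma(\mathcal A)$ and $\lambda\in\sigma(L_a)$, the distances of $\nu$ and of $i\pi N-\lambda$ to $\sigma(\mathcal A_N)$ tend to zero.*

*(iii) $\lim_{N\to\infty}\mu(\mathcal A_N)=\max\{\omega(a),\mu(-L_a)\}$.*

**Remark 4.2.** The operator $-iL_a$ is the Lax operator of the Benjamin–Ono equation with the imaginary potential $ia$. For potentials with small imaginary part its spectrum is studied in [9]; we do not use those results. The theorem explains why the deviating eigenvalues in [1, Figure 1] form a pattern that persists as $N$ grows.

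*Proof.* **Step 1. Compactness.** We may assume that we are in one of three cases, and we define an integer $k_N$ accordingly:

- $\operatorname{Im}\eta^N$ is bounded, and $k_N=0$;
- $\operatorname{Im}\eta^N$ and $\pi N-\operatorname{Im}\eta^N$ both tend to infinity, and $k_N=\lfloor\operatorname{Im}\eta^N/\pi\rfloor$;
- $\pi N-\operatorname{Im}\eta^N$ is bounded, and $k_N=N$.

Since $\|T\|\le2\|a\|_\infty$, the numbers $\lambda^N=i\pi k_N-\eta^N$ are bounded.

Let $f^N_l$ be the coefficient of $V_{k_N-l}$ in a unit eigenvector, extended by zero to all $l\in\mathbb Z$. Let $T^N$ be the matrix $T$, reindexed and extended in the same way. Then
$$
i\pi lf^N_l+(T^Nf^N)_l=\lambda^Nf^N_l.
$$
Thus $\sum l^2|f^N_l|^2$ is bounded. Along a subsequence, $\lambda^N\to\lambda$ and $f^N\to f$ in $\ell^2$, with $\|f\|=1$.

On the range of the truncation, $T^N_{lj}=a_{l-j}-a_{2k_N-l-j}$. In each case $T^N$ converges entrywise, hence weakly, and we can pass to the limit in the equation. The first case gives (a) and the third gives (c). In the second, $f=\sum f_le^{il\pi x}$ is a nonzero periodic solution of $f'+af=\lambda f$. Then $\operatorname{Re}\lambda=a_0$, which is (b).

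**Step 2. Convergence of resolvents.** The operators $P^N\mathcal BP^N$ converge strongly to $\mathcal B$, and $(1-\mathcal A)^{-1}$ is compact. By the resolvent identity, the dissipative operators $\mathcal A_0-P^N\mathcal BP^N$ converge to $\mathcal A$ in the norm resolvent sense.

Now take $k_N=N$, and let $\tilde D=\operatorname{diag}(\pi l)_{l\ge0}$ and $W=(\tilde D+1)^{-1}$. Since $W^{1/2}$ is compact and $T^N$ converges weakly, $W^{1/2}T^NW^{1/2}$ converges in norm. By formula (3.6), $T^N+i\tilde D$ converges to $L_a$ in the norm resolvent sense.

Isolated eigenvalues persist under this convergence. In both cases the extension by zero only adds eigenvalues of modulus at least $\pi N$, so (ii) follows. Part (iii) follows from (i) and (ii), because $\omega(a)=\mu(\mathcal A)\ge-a_0$ by Theorem 2.1. ∎

## 5. Some applications

### 5.1. The dampings of Castro and Cox

For $a=1/(x+c)$, Theorem 3.1(i) and [4] show that, for each fixed $r$, the error $\mu_r(\mathcal A_N)-\omega(a)$ tends to infinity as $c\to0^+$, uniformly in $N>2r$. In fact, for this family the number of removed frequencies must grow exponentially with the rate.

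**Corollary 5.1.** *If $a$ is bounded and $0\le a(x)\le1/x$, then $\mu_r(\mathcal A_N)\ge-C\log(r+2)$ for all $N>2r$.*

*Proof.* The integral in (3.5) is at most $\frac12+\log(\pi M)$. With $M=\lfloor q/2\rfloor$ we get $\mathcal E\le C\log q$ for $q\ge2$. We conclude from (3.9) and (3.3) as in Step 5 above, enlarging $q_0$ if necessary. ∎

### 5.2. A damping with a boundary layer

We add to the damping of [4] an absorbing layer at the other endpoint. For $0<\varepsilon\le10^{-4}$ and a large integer $K$, set
$$
m=1000K,\qquad\delta=\varepsilon K^{-2},\qquad c=e^{-m},\qquad n_0=3e^{15}m/\delta,
$$
$$
a(x)=\frac1{x+c}+b(x),\qquad b(x)=\frac m\delta\,e^{-(1-x)/\delta}\,\mathbf 1_{[\delta,1]}(x). \tag{5.1}
$$
This damping is admissible and $m\le a_0\le2m+1$. For large $K$ we also have $\|a\|_\infty\le2e^m$.

**Proposition 5.2.** *There are absolute constants $\varepsilon$ and $K_0$ such that, for every integer $K\ge K_0$, the damping (5.1) satisfies:*

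*(i) $\mu(\mathcal A)\le-K$;*

*(ii) every eigenvalue $\lambda$ of $L_a$ with $\operatorname{Im}\lambda\ge n_0$ has $\operatorname{Re}\lambda>K$.*

*Proof.* The constants $C$ below depend on neither $\varepsilon$ nor $K$. We always assume that $K$ is large in terms of $\varepsilon$, which is fixed in Step 6. Steps 1 and 2 prove (i), and the remaining steps prove (ii).

**Step 1. Almost no reflection at $x=0$.** Suppose that $\lambda=-\kappa+i\tau$ is an eigenvalue of $\mathcal A$ with $0\le\kappa\le K$. Let
$$
\phi''=(\lambda^2+2\lambda a)\phi,\qquad\phi(0)=\phi(1)=0,\qquad\phi'(0)=1.
$$
Multiplying by $\bar\phi$ and using $|\phi(x)|^2\le x(1-x)\|\phi'\|^2$, we find
$$
1\le|\lambda|^2/\pi^2+2|\lambda|(\tfrac12+m\delta).
$$
Hence $|\lambda|\ge1/2$.

We exploit the explicit solvability of the case $b=0$, which is the observation of [4]. Put
$$
\rho=x+c,\qquad p=\phi'-(\lambda+1/\rho)\phi,\qquad q=p+2\lambda\phi.
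$$
A direct computation gives
$$
p'=-(\lambda+1/\rho)p+b(q-p),\qquad q'=(\lambda+1/\rho)q-2p/\rho+b(q-p). \tag{5.2}
$$
On $[0,\delta]$ we have $p=ce^{-\lambda x}/\rho$. Solving for $\phi$,
$$
\frac{q(\delta)}{p(\delta)}=1+2\lambda(\delta+c)^2e^{2\lambda\delta}J,\qquad J=\int_0^\delta\frac{e^{-2\lambda x}}{(x+c)^2}\,dx.
$$

We compare $J$ with
$$
\Phi=\int_0^\infty\frac{e^{-2i\tau x}}{(x+c)^2}\,dx=\int_0^\infty\frac{se^{-cs}}{s+2i\tau}\,ds.
$$
The last integrand stays in one quadrant. By Jensen's inequality for the density $c^2se^{-cs}$,
$$
|\Phi|\ge\frac1{\sqrt2}\int_0^\infty\frac{se^{-cs}}{s+2|\tau|}\,ds\ge\frac1{2\sqrt2\,c\,(1+c|\tau|)}.
$$
The difference $J-\Phi$ is the Fourier transform, at $2\tau$, of the function $(\mathbf 1_{x<\delta}e^{2\kappa x}-1)(x+c)^{-2}$ on $x>0$. This function has $L^1$ norm at most $CKm+\delta^{-1}$ and total variation at most $C(K/c+\delta^{-2})$. Therefore $(1+c|\tau|)|J-\Phi|=o(1/c)$ as $K\to\infty$, uniformly in $\lambda$.

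Since $|\lambda|\ge1/2$, it follows that $|\lambda J|\ge1/(9c)$. Thus
$$
|p(\delta)|\le e^{-6K}|q(\delta)|. \tag{5.3}
$$

**Step 2. Crossing the layer.** Consider the maximal interval starting at $\delta$ on which $|p|<|q|$. By (5.2), the ratio $R=p/q$ satisfies
$$
R'=-2(\lambda+1/\rho)R+2R^2/\rho+b(1-R)^2.
$$
We have $\operatorname{Re}[\bar R(1-R)^2]\le|R|(1-|R|)^2$, and so $|R|'\le2K|R|+b(1-|R|)^2$ almost everywhere. For $z=|R|/(1-|R|)$ this reads
$$
z'\le2Kz(1+z)+b.
$$

Let $Z=2\delta b+e^{-5K(1-x)}$. Since $2\delta b\le2m$ and $4K\delta(3+2m)\le1$,
$$
2KZ(1+Z)+b\le\big(4K\delta(3+2m)+1\big)b+4Ke^{-5K(1-x)}<Z'.
$$
By (5.3), $z(\delta)<Z(\delta)$. Hence $z\le Z$, and $|R|$ stays bounded away from $1$. The solution $(p,q)$ of (5.2) never vanishes, so $|p|<|q|$ on all of $[\delta,1]$. But $\phi(1)=0$ means $p(1)=q(1)$. This contradiction proves (i).

**Step 3. Waves with almost no negative frequencies.** Suppose now that $L_af=\lambda f$, with $\lambda=\kappa+in$, $0\le\kappa\le K$ and $n\ge n_0$. We identify $\mathbb T$ with $[-1,1)$ and normalize $\|f\|=1$ in $L^2(-1,1)$. Then
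$$
f'+(a-\lambda)f=g,\qquad g=\Pi_-(af),\qquad\|g\|\le2e^m.
$$
We will subtract from $f$ the wave that travels from $x=0$ into the layer, and apply an energy estimate to the rest.

Let $\ell=1/(8K)$, and define the free wave
$$
E(x)=\exp\Big(\lambda x-\int_\ell^xa\Big),\qquad-1<x<1.
$$
It satisfies $|E|\le e^{5m}$ everywhere, $C^{-1}\le|E|\le C$ on $[\ell/2,3\ell]$, and $|E|\le Ce^K$ on $[\ell/2,1)$. Since $\int_{1-4\delta}^{1-3\delta}b=m(e^{-3}-e^{-4})\ge31K$, we also have
$$
\begin{aligned}
|E(x)|&\le e^{-30K}&&\text{for }x\ge1-3\delta,\\
|E(x)/E(y)|&\le e^{-30K}&&\text{for }y\le-1+3\delta,\ \ -1+4\delta\le x\le0.
\end{aligned} \tag{5.4}
$$

We use cutoffs of Ehrenpreis type (see [11, §§1.3–1.4]). Let $\zeta$ be the convolution of $m+1$ uniform probability densities on $[-\delta/(m+1),\delta/(m+1)]$. It is supported in $[-\delta,\delta]$, and
$$
\|\zeta^{(j)}\|_\infty\le(2m/\delta)^{j+1},\qquad0\le j\le m. \tag{5.5}
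$$
In particular $\|\zeta\|_{L^2}$ grows only polynomially in $K$.

Let $\theta$ be any function that satisfies the bounds (5.5) and is supported in $\Sigma=\{2\delta\le|x|\le1-\delta\}$. We claim that
$$
\|\Pi_-(\theta\psi)\|\le e^{-8m}\qquad\text{for }\psi=E,\ aE,\ 1/\bar E. \tag{5.6}
$$
In each case write $\psi=e^{inx}H$. On the open disc of radius $\delta$ about any point of $\Sigma$, the damping extends holomorphically with $|a|\le(m+1)/\delta$. So $H$ extends too, with $|H|\le e^{6m}$. Cauchy's estimates give $|H^{(j)}|\le(m/\delta)^je^{6m}$ on $\Sigma$ for $j\le m$. By Leibniz's rule,
$$
\|(\theta H)^{(m)}\|_\infty\le(2m/\delta)(3m/\delta)^me^{6m}.
$$
Integrating by parts $m$ times in each negative Fourier coefficient and using Bessel's inequality, we get $\|\Pi_-(\theta\psi)\|\le n^{-m}\|(\theta H)^{(m)}\|$. As $n\ge n_0$, this proves (5.6).

**Step 4. Subtraction of the travelling wave.** On $\{3\delta\le|x|\le1-2\delta\}$ define the amplitude $A=\zeta*(f/E)$. Since $(f/E)'=g/E$ and $g=\Pi_-g$, estimate (5.6) gives
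$$
|A'(x)|=\big|\langle g,\zeta(x-\cdot)/\bar E\rangle\big|\le2e^{-7m}.
$$
Put $\alpha=A(\ell)$, so that $|\alpha|\le C\|\zeta\|_{L^2}\le e^K$. For $x>0$ we compare $A(x)$ with $\alpha$. For $x<0$ we compare it with $A(-1+2\delta)$ and use (5.4). This yields
$$
\big|E(x)A(x)-\alpha E(x)\mathbf 1_{x>0}\big|\le2e^{-29K},\qquad3\delta\le|x|\le1-4\delta. \tag{5.7}
$$

Let $\chi=\zeta*\chi_0$, where $\chi_0(x)=\min(1,(x/\ell-1)_+)\mathbf 1_{x<1-2\delta}$. Then (5.6) applies with $\theta=\chi$. The function $\chi$ rises from $0$ to $1$ within $[\ell/2,3\ell]$, where $0\le\chi'\le1/\ell$. It equals $1$ on $[3\ell,1-3\delta]$, and $\chi'=-\zeta(\cdot-1+2\delta)$ on $[1-3\delta,1]$. Set
$$
f_1=f-\alpha\chi E,\qquad X^2=\int_{-1}^1a|f_1|^2.
$$
Then $f_1\in H^1(\mathbb T)$, $\|f_1\|\le Ce^{2K}$, and
$$
f_1'+(a-\lambda)f_1=g-\alpha\chi'E,\qquad\|g-\Pi_-(af_1)\|\le e^{-7m}. \tag{5.8}
$$

**Step 5. The remainder is small where the damping is weak.** For $j=0,1,2$ let
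$$
\Omega_j=\{\ell/2-j\delta\le|x|\le1-\delta\log m+j\delta\}.
$$
On $\Omega_2$ we have $a\le9/\delta$, so $\|af_1\|_{L^2(\Omega_2)}\le3\delta^{-1/2}X$. The part of $af_1$ outside $\Omega_2$ is at distance at least $\delta$ from $\Omega_1$, and its $L^1$ norm is at most $Cm^{1/2}X$. Off the diagonal, the kernel of $\Pi_-$ is bounded by $C/\operatorname{dist}_{\mathbb T}(x,y)$. Minkowski's inequality and (5.8) therefore give
$$
\|g\|_{L^2(\Omega_1)}\le C(m/\delta)^{1/2}X+e^{-7m}.
$$

For $x\in\Omega_0$ and $|y-x|\le\delta$ we have $|E(x)/E(y)|\le C$. Using $(f/E)'=g/E$ again,
$$
|f(x)-E(x)A(x)|\le C\int_{x-\delta}^{x+\delta}|g|,
$$
so that $\|f-EA\|_{L^2(\Omega_0)}\le C\delta\|g\|_{L^2(\Omega_1)}$. Recall that $m\delta=1000\varepsilon/K$. Together with (5.7), this shows that on $\Omega_0$
$$
f_1=\alpha(1-\chi)E\,\mathbf 1_{x>0}+f_2,\qquad\|f_2\|_{L^2(\Omega_0)}\le C(\varepsilon/K)^{1/2}X+e^{-28K}. \tag{5.9}
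$$

The set $\{a<2K\}$ lies in $\Omega_0\cap\{|x|>3\ell\}$, where $f_1=f_2$. Consequently
$$
K\|f_1\|^2\le(\tfrac12+C\varepsilon)X^2+e^{-50K}. \tag{5.10}
$$

**Step 6. Energy estimate.** Take the real part of the inner product of the equation in (5.8) with $f_1$. Since $\langle g,f\rangle=0$, estimate (5.6) gives $|\langle g,f_1\rangle|\le e^{-6m}$. By (5.4), the part of $\chi'$ in $[1-3\delta,1]$ contributes at most $Ce^{-26K}$. Thus
$$
X^2-\kappa\|f_1\|^2+\operatorname{Re}\int_{\ell/2}^{3\ell}\alpha\chi'E\,\bar f_1\le Ce^{-26K}.
$$

On $[\ell/2,3\ell]$ we have $\int\chi'(1-\chi)=1/2$ and $\int|\chi'|^2\le8K$. By (5.9), the last term on the left is at least
$$
C^{-1}|\alpha|^2-C\varepsilon^{1/2}|\alpha|X-Ce^{-26K}.
$$
Combining this with (5.10), we find
$$
(\tfrac12-C\varepsilon)X^2+C^{-1}|\alpha|^2-C\varepsilon^{1/2}|\alpha|X\le Ce^{-26K}.
$$
Fix $\varepsilon$ so small that the left side is a positive definite form in $(X,|\alpha|)$. Then $X+|\alpha|\le Ce^{-13K}$, and (5.10) gives
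$$
1=\|f\|\le\|f_1\|+Ce^K|\alpha|\le Ce^{-12K}.
$$
This is impossible for large $K$, which proves (ii). ∎

### 5.3. Optimality of the exponent

*Proof of Theorem 3.1(ii).* Given $K\ge\pi$, let $K'$ be the least integer with $K'\ge\max(K,K_0)$. Let $a^*$ and $n_0$ be the damping and the threshold of Section 5.2 for the parameter $K'$. Then $n_0\le CK^3$.

**Step 1. Adjustment of the rate.** The function $t\mapsto\omega(a^*+t)$ is continuous on $[0,\pi]$. Indeed, it is upper semicontinuous because $\omega=\inf_{s>0}s^{-1}\log\|e^{s\mathcal A}\|$. It is lower semicontinuous because $\omega=\mu(\mathcal A)$ and isolated eigenvalues persist under small bounded perturbations.

At $t=0$ its value is at most $-K$, by Proposition 5.2(i). At $t=\pi$, consider the lowest Dirichlet eigenvalue of $-\partial_x^2+s^2-2s(a^*+\pi)$. It is positive for $s=0$, and testing with $v_1$ shows that it is nonpositive for $s=\pi$. So the generator has an eigenvalue in $[-\pi,0)$, and $\omega(a^*+\pi)\ge-\pi\ge-K$.

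We can therefore choose $a=a^*+t$, with $0\le t\le\pi$, such that $\omega(a)=-K$. Since $L_a=L_{a^*}+t$, every eigenvalue of $L_a$ with imaginary part at least $n_0$ has real part greater than $K$.

**Step 2. Convergence.** Let $r\ge2n_0/\pi$. Applying (3.1) with $h(d)=-d$ and $J=\{0,\dots,r\}$ gives $d_r\ge\pi r/2\ge n_0$. Thus every retained eigenvalue satisfies $|\operatorname{Im}\eta|\le\pi N-n_0$. In each alternative of Theorem 4.1(i), a sequence of retained eigenvalues then has limiting real part at most $-K$. Hence $\limsup\mu_r(\mathcal A_N)\le-K$.

Conversely, by Theorem 4.1(ii), every eigenvalue of $\mathcal A$ is a limit of discrete eigenvalues. Applying this to $r+1$ distinct eigenvalues of arbitrarily large imaginary part shows that $\operatorname{Im}\eta_r\to\infty$. So the approximations of any fixed eigenvalue are retained for large $N$, and $\liminf\mu_r(\mathcal A_N)\ge\mu(\mathcal A)=-K$. ∎

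## 6. Conclusions

For the Dirichlet string with nonnegative damping, the fastest decay that the projection method can display, after removing $r$ frequencies from $N>2r$ modes, is of exact order $(r+1)^{1/3}$. For fixed $r$, minimizing the discrete abscissa over the damping therefore gives values that stay bounded as $N\to\infty$, whereas the continuous infimum is $-\infty$. Without a filter, the method converges for an admissible damping exactly when $\mu(-L_a)\le\omega(a)$.

The constants given by our proofs are large, and we have not determined the best one, even for $r=0$.
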